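# Exact worst-case mixing times for randomized discretizations of Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanz-Serna and Zygalakis bound the convergence of Langevin integrators by coupling two solutions synchronously and letting the Hessian take any admissible value at each gradient evaluation. We prove that, for integrators with random evaluation times, this relaxation loses nothing. At a fixed step size $h$, the worst-case mixing time over $d$-dimensional strongly log-concave targets is $(1+o(1))\log d/(2|\Lambda|)$ if the growth exponent $\Lambda$ of a finite-dimensional control problem is negative. Otherwise it is of larger order than $\log d$. We verify the hypotheses, and compute $\Lambda$ to leading order, for the randomized midpoint method and its one-gradient version. For both, the optimal contraction rate $4/(\kappa+1)$ at condition number $\kappa$ is a barrier for mixing itself. With its usual parameters, the randomized midpoint method loses logarithmic mixing at $\kappa h^4=270+o(1)$. Beyond that threshold its worst-case mixing time is at least $d^{a/h^4}$ for a constant $a>0$.

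## 1. Introduction

Let $f$ be an $m$-strongly convex function on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/m$. Many algorithms for sampling the density $\propto e^{-f}$ are discretizations, with step size $h$, of
$$dv=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW,\qquad dx=v\,dt.\tag{1.1}$$
Their error has two sources: bias, and memory of the initial state.

Sanz-Serna and Zygalakis [15] control the second source through contractivity. The difference of two solutions driven by the same noise obeys a linear recursion whose coefficients are averaged Hessians of $f$. One seeks a quadratic norm in which this recursion contracts whatever those Hessians are; see also [7, 11, 13]. For (1.1) with $\gamma=2$, the best decay rate of such a squared norm is $4/(\kappa+1)$ [15, Section 7.2]. The same paper shows that the one-gradient integrators EE and UBU contract for all $h$ below a threshold independent of $\kappa$. It notes that the argument does not directly cover several gradients per step.

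One would expect this approach to be wasteful, because the Hessians met along a trajectory come from a single function. Indeed, the diffusion converges in entropy at a dimension-free rate for every friction [18]. At low friction its $L^2$ rate is better than the contraction rate by a factor of order $\sqrt\kappa$ [3].

We show that nothing is wasted for integrators that evaluate the gradient at random times. Let $T_d$ be the number of steps the chain needs to forget an initial state within distance $\sqrt d$ of the mode, in the worst case over $f$. Let $\Lambda$ be the largest growth rate of the linear recursion when an adversary chooses each Hessian without seeing the future. Under three structural assumptions,
$$\lim_{d\to\infty}\frac{T_d}{\log d}=\begin{cases}1/(2|\Lambda|),&\Lambda<0,\\ \infty,&\Lambda\ge0.\end{cases}\tag{1.2}$$

We apply this to two methods. The first, RM, is the randomized midpoint method of Shen and Lee [17], which is optimal for pathwise approximation [2]. The second, RU, is its one-gradient version [10], that is, UBU with a random evaluation time.

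- For both methods and small $h$, the best possible choice of $c$ gives $T_d\approx\frac{\kappa+1}{4h}\log d$. This is exactly what the rate in [15] predicts. If the friction is strictly below the threshold for contractivity of (1.1), logarithmic mixing fails at every sufficiently small step size.
- With $\gamma=2$ and $c=1/L$, RU has a step-size threshold independent of $\kappa$, but RM does not. Its second gradient evaluation causes a transition at $\kappa h^4=270+o(1)$, from $T_d\asymp\log d$ to $T_d\ge d^{a/h^4}$.

The closest earlier results are the following.

- RM is known to be ergodic [9], and a contraction estimate for the overdamped randomized midpoint method appears in [19].
- Sanz-Serna and Zygalakis [14] showed that one step of Runge's deterministic midpoint rule can expand distances for a convex gradient system. The same mechanism underlies our threshold. Expansion over one step, however, says nothing about mixing.
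- Bou-Rabee [1] and Sharma [16] rule out accelerated rates for schemes with fixed evaluation times. Their results concern the order of dependence on $\kappa$ and do not identify the mixing time.
- Chen, Chewi, Lu and Zhang [4] bound the bias of RM from below. They observe that the random times, being shared by all coordinates, affect the norm of a Gaussian sample. We take this further: suitable non-Gaussian coordinates record the whole sequence of times, and the potential can read that record.

Our results concern a fixed step size and $d\to\infty$, the regime relevant when only low-dimensional marginals must be accurate (cf. [5]). We do not estimate how large $d$ must be, and we make no claim about the bias or about integrators with deterministic evaluation times.

Sections 2 and 3 define $T_d$, the integrators and $\Lambda$. Section 4 proves (1.2), and Section 5 applies it to RM and RU. The longer proofs are in Section 6.

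## 2. Preliminaries

The letters $K$ and $a$ denote large and small positive constants. They may change from line to line and never depend on $d$.

### 2.1 Targets and scaling

For $0<m<L$, let $\mathcal S_d(m,L)$ be the set of $f\in C^2(\mathbb R^d)$ with $\nabla f(0)=0$ and $mI\preceq\nabla^2f\preceq LI$.

As in [15], we rescale time so that $\gamma=2$. Dividing $x$ and $v$ by $\sqrt c$ replaces $(c,m,L)$ by $(1,cm,cL)$, so we also set $c=1$. The customary choice $c=1/L$ then corresponds to $L=1$ and $m=1/\kappa$.

A symmetric $H$ with spectrum in $[m,L]$ and $Hy=u$ exists if and only if
$$\Big\|u-\frac{L+m}2y\Big\|\le\frac{L-m}2\|y\|.\tag{2.1}$$
For sufficiency, take $H-\frac{L+m}2I$ to be a multiple of a reflection. Condition (2.1) is equivalent to $(L+m)\langle u,y\rangle\ge\|u\|^2+mL\|y\|^2$.

### 2.2 Wasserstein distance and mixing time

Define $\overline W(\pi,\pi')=\inf\mathbb E\min(1,\|\xi-\xi'\|)$, where the infimum is over couplings of $\pi$ and $\pi'$. This distance is at most $W_2$ and at most the total variation distance, so our lower bounds apply to both.

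Write $\Psi_n\xi$ for the law of an integrator after $n$ steps from $\xi$. The *worst-case mixing time* $T_d$ is the least $T$ such that
$$\overline W(\Psi_n\xi,\Psi_n\xi')\le\tfrac14\quad\text{for all } n\ge T,\quad f\in\mathcal S_d(m,L),\quad\|\xi\|,\|\xi'\|\le\sqrt d.$$

## 3. Discretizations

### 3.1 Randomized state-space form

We extend the format of [12, 15] to $s$ stages and random coefficients. The state $\xi_n\in(\mathbb R^d)^N$ evolves by
$$\begin{aligned}y_n^i&=C^i\xi_n+\sum_{j<i}D^{ij}u_n^j+\sigma^i\Omega_n,\qquad u_n^i=\nabla f(y_n^i),\qquad1\le i\le s,\\ \xi_{n+1}&=A\xi_n+\sum_iB^iu_n^i+\sigma\Omega_n.\end{aligned}\tag{3.1}$$
Each coefficient has the form $Q(\alpha_n)\otimes I_d$, where $Q$ is continuous on $[0,1]$ and independent of $d$. The $\alpha_n$ are uniform on $[0,1]$, the $\Omega_n$ are standard Gaussian vectors, and all are independent.

An initial segment of the stages, possibly empty, has coefficients that do not depend on $\alpha_n$. We call these stages *blind*. The variables *visible* at stage $i$ of step $n$ are the $\alpha_j$ with $j<n$, together with $\alpha_n$ if the stage is not blind.

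**Example 3.1.** Put $\mathcal F(t)=(1-e^{-2t})/2$ and $\mathcal G(t)=\int_0^t\mathcal F$. We use the state $\xi=(q,p)=(x+v/2,\,v/2)$, for which $2\|\xi\|^2$ is the squared $P$-norm of [15]. With independent Brownian motions $W_n$, set
$$\begin{aligned}y_n^1&=q_n-p_n,\\ y_n^2&=q_n-e^{-2\alpha_nh}p_n-\theta\,\mathcal G(\alpha_nh)u_n^1+2\int_0^{\alpha_nh}\mathcal F(\alpha_nh-t)\,dW_n(t),\\ q_{n+1}&=q_n-\tfrac h2u_n^2+W_n(h),\\ p_{n+1}&=e^{-2h}p_n-\tfrac h2e^{-2(1-\alpha_n)h}u_n^2+\int_0^he^{-2(h-t)}\,dW_n(t).\end{aligned}\tag{3.2}$$
The choice $\theta=1$ gives RM, whose first stage is blind. The choice $\theta=0$, with the first stage deleted, gives RU. Freezing $\alpha_n=1/2$ in RU gives UBU.

### 3.2 The growth exponent

For $H=(H^1,\dots,H^s)$, let $M(\alpha,H)$ be the one-step matrix obtained from (3.1) by deleting the noise and setting $u^i=H^iy^i$. By the mean value theorem, the difference of two synchronously coupled solutions satisfies
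$$\xi_{n+1}=M(\alpha_n,H_n)\xi_n,\tag{3.3}$$
with symmetric matrices $H_n^i$ whose spectra lie in $[m,L]$. We assume throughout that $K^{-1}\|\xi\|\le\|M\xi\|\le K\|\xi\|$ for all such matrices.

A sequence $(H_n)$ of such matrices is *admissible* if there is a filtration $(\mathcal A_n)$ for which:

- $\alpha_n$ is independent of $\mathcal A_n$;
- the blind $H_n^i$ are $\mathcal A_n$-measurable;
- $\alpha_n$ and $H_n$ are $\mathcal A_{n+1}$-measurable.

Synchronous coupling produces an admissible sequence, as one sees by including $\Omega_n$ in $\mathcal A_n$. Let $\Lambda_n$ be the supremum of $\mathbb E\log\|\xi_n\|$ in (3.3) over all $d$, all unit vectors $\xi_0$ and all admissible sequences.

**Lemma 3.2.** *The supremum $\Lambda_n$ is attained in dimension $d_0=N+s$, by matrices that are Borel functions of the visible variables. The limit*
$$\Lambda=\lim_n\Lambda_n/n=\inf_n\Lambda_n/n$$
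*exists. For each $\epsilon>0$ there are $K,a>0$ such that, for all admissible sequences,*
$$\mathbb P\big(\|\xi_n\|>e^{n(\Lambda+\epsilon)}\|\xi_0\|\big)\le Ke^{-an}.\tag{3.4}$$

*Proof.* In each dimension, let $V_0=\log\|\cdot\|$ and
$$V_{n+1}(\xi)=\max_{\text{blind }H^i}\ \int_0^1\max_{\text{other }H^i}V_n(M(\alpha,H)\xi)\,d\alpha.$$
These functions are continuous away from $0$. By induction, $\mathbb E(\log\|\xi_{j+n}\|\mid\mathcal A_j)\le V_n(\xi_j)$, with equality for a Borel choice of maximizers.

Choosing $H^i$ amounts to choosing $u^i$ subject to (2.1), which is a condition on inner products. One step involves $N+s$ vectors, so the available Gram matrices are the same in all dimensions $d\ge d_0$. By induction, $V_n(\xi)$ is a function of the Gram matrix of the blocks of $\xi$, and this function is the same for all $d\ge d_0$. Smaller dimensions embed in dimension $d_0$.

It follows that $\mathbb E(\log\|\xi_{j+n}\|\mid\mathcal A_j)\le\log\|\xi_j\|+\Lambda_n$, so $\Lambda_n$ is subadditive. For (3.4), take $k$ with $\Lambda_k/k<\Lambda+\epsilon/2$ and apply Azuma's inequality to the bounded increments of $\log\|\xi_n\|$ over blocks of length $k$. ∎

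If the integrator contracts a squared norm $\xi^T(\widehat P\otimes I_d)\xi$ by a factor $\rho_h$, surely or in mean, then $\Lambda\le\frac12\log\rho_h$.

## 4. A general theorem

The first assumption is stability on one Gaussian target.

**Assumption 4.1.** There are $\lambda\in(m,L)$ and a norm on $\mathbb R^N$ in which, for $d=1$, $M(\alpha,(\lambda,\dots,\lambda))$ is a strict contraction for every $\alpha\in[0,1]$.

Fix a compact interval $I_0\subset(m,L)$, centred at $\lambda$, so short that $M$ is a uniform contraction in dimensions $d\le d_0$ whenever all spectra lie in $I_0$. Here we use the maximum of the given norm over the $d$ coordinates.

The second assumption is a form of irreducibility.

**Assumption 4.2.** There is $k$ such that, for almost all $(\alpha_0,\dots,\alpha_{k-1})$ and all nonzero $\xi,\ell\in\mathbb R^{Nd_0}$, the polynomial
$$(H_0,\dots,H_{k-1})\mapsto\ell^TM(\alpha_{k-1},H_{k-1})\cdots M(\alpha_0,H_0)\xi$$
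in symmetric matrices is not identically zero.

The third says that the random times leave a trace. A *probe* is a smooth even function $g$ on $\mathbb R$ with $g''\in I_0$ and $|g'''|\le1/2$. A *site* is a point
$$\omega=(i;\alpha_0,\alpha_{-1},\dots)$$
of the compact space $\{1,\dots,s\}\times[0,1]^{\mathbb N}$. Its *visible part* consists of $i$ and the variables visible at stage $i$ of step $0$.

Run (3.1) with $f=g$ and these fixed values of $\alpha$, starting from $0$ at time $-n$. By contractivity, $y_0^i$ converges in $L^2$ as $n\to\infty$, uniformly in $\omega$. Its limit $Y_g(\omega)$ is therefore continuous in $\omega$. Two sites are *distinguishable* if they give different values of $\mathbb E\cos(\nu Y_g)$ for some probe $g$ and some $\nu>0$.

**Assumption 4.3.** After removal of a null set of sequences $(\alpha_0,\alpha_{-1},\dots)$, any two sites with different visible parts are distinguishable.

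**Theorem 4.4.** *Under Assumptions 4.1–4.3, the limit (1.2) holds.*

Two comments are useful before the proof.

- The lower bound is attained on $C^\infty$ potentials whose third derivative has operator norm at most $1$. The additional smoothness assumption of [15] therefore does not help.
- The proof builds one fixed potential that imitates the adversary of Section 3.2. Almost all coordinates serve to identify the current site, and the remaining $d_0$ coordinates are shown the Hessian that the adversary would choose there.

Extend $(\alpha_n)$ to negative $n$ by independent copies, and let $\omega_n^i=(i;\alpha_n,\alpha_{n-1},\dots)$. The next two results are proved in Sections 6.1 and 6.2.

**Proposition 4.5.** *Suppose Assumption 4.1 holds. Let $\Sigma_1,\dots,\Sigma_r$ be compact sets of sites such that sites in different sets are distinguishable. Let $\mathsf H_1,\dots,\mathsf H_r$ be symmetric $k\times k$ matrices with spectra in $(m,L)$, and let $\epsilon>0$.*

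*There are $\delta\in(0,1)$ and $n_0$ such that, for all large $d$ and $R=\delta\sqrt d$, some smooth $f\in\mathcal S_d(m,L)$ with $\|\nabla^3f\|\le1$ has the following properties. Here $w$ denotes the first $k$ coordinates of a point.*

*(a) $\nabla_wf=\widetilde Hw+e$, where $\widetilde H$ is a convex combination of the $\mathsf H_j$ determined by the point. The error satisfies $\|e\|\le\epsilon\|w\|$, and $e=0$ if $\|w\|\le R$.*

*(b) Start the last $d-k$ coordinates of the chain at the zero state. With probability $1-o(1)$, for all $n_0\le n\le e^{\sqrt d}$ and all $i,j$, the following holds at $y_n^i$: if $\omega_n^i\in\Sigma_j$ and $\|w\|\le R$, then $\widetilde H=\mathsf H_j$.*

The optimal adversary of Lemma 3.2 knows the initial vector. The next lemma removes the need for that knowledge.

**Lemma 4.6.** *Suppose Assumption 4.2 holds. For each $\epsilon>0$ there are $n_1$ and a rule for choosing $H_0,\dots,H_{n_1-1}$ in dimension $d_0$ such that*
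$$\mathbb E\log\|\xi_{n_1}\|\ge n_1(\Lambda-\epsilon)\quad\text{for every unit vector }\xi_0.$$
*The rule is a Borel function of the visible variables and does not depend on $\xi_0$. It uses finitely many matrices, all with spectra in $(m,L)$.*

*Proof of Theorem 4.4.* Suppose first that $\Lambda<0$. Synchronous coupling and (3.4) give $\limsup T_d/\log d\le1/(2|\Lambda|)$.

For the lower bound, fix a small $\epsilon>0$ and take the rule of Lemma 4.6 with tolerance $\epsilon^2$. Let $\eta>0$ be small, and call step $j$ a *marker* if $\alpha_j\le\eta$. Start the rule after each marker, and restart it every $n_1$ steps until the next marker.

This prescribes, almost surely, a matrix as a Borel function of the visible part of the site. By inner regularity and Assumption 4.3, the level sets of this function contain compact sets that satisfy the hypothesis of Proposition 4.5 and whose union contains each $\omega_j^i$ with probability at least $1-\eta$. Let $f$ be the resulting potential, with $k=d_0$, and put
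$$n=\Big\lfloor\frac{(1/2-5\epsilon)\log d}{|\Lambda|+\epsilon}\Big\rfloor.$$

Let $\zeta_j$ be the part of the state belonging to the first $d_0$ coordinates. We consider two initial states, with $\zeta_0=0$ or $\zeta_0=d^{1/2-2\epsilon}e_0$ for a unit vector $e_0$, and with all other entries zero.

For either chain, the matrices $\widetilde H$ form an admissible sequence. Let $\Phi_{j,l}$ be its propagator from time $l$ to time $j$. With probability $1-o(1)$,
$$\|\Phi_{j,l}\|\le d^\epsilon\quad\text{for all }0\le l\le j\le n.$$
This holds surely when $j-l\le a\log d$, and follows from (3.4) and a union bound otherwise.

In the linear recursion with these matrices, the noise therefore contributes at most $d^{2\epsilon}$ and the solution is $o(R)$, with probability $1-o(1)$. On that event the error in Proposition 4.5(a) vanishes at all stages, and
$$\|\zeta_n-\Phi_{n,0}\zeta_0\|\le d^{2\epsilon}.\tag{4.1}$$

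Now consider the second chain. Call a step *bad* if it is a marker or if some $\widetilde H$ differs from its prescription. The expected number of bad steps before time $n$ is at most $((s+1)\eta+o(1))n$.

Whether the rule starts at time $j$ is decided by the past. Given the past, a complete and correct execution would increase $\log\|\Phi_{j,0}e_0\|$ by at least $n_1(\Lambda-\epsilon^2)$ in mean. Each bad step spoils at most one execution and causes at most one extra start, at a total cost of at most $Kn_1$. The two ends of the time interval also cost at most $Kn_1$.

Hence $Z=n^{-1}\log\|\Phi_{n,0}e_0\|$ satisfies $\mathbb EZ\ge\Lambda-2\epsilon^2$ if $\eta$ is small and $d$ is large. Since $Z$ is bounded, (3.4) gives $\mathbb E(Z-\Lambda)^+\to0$. Markov's inequality then yields
$$\mathbb P(Z<\Lambda-\epsilon)\le2\epsilon+o(1).$$
By (4.1), the second chain has $\|\zeta_n\|\ge d^{3\epsilon}-d^{2\epsilon}$ with probability at least $1-3\epsilon$. The first has $\|\zeta_n\|\le d^{2\epsilon}$ with probability $1-o(1)$. Thus $T_d>n$, and letting $\epsilon\to0$ settles the case $\Lambda<0$.

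Finally, $\Lambda$ is continuous as a function of subintervals of $[m,L]$. It is upper semicontinuous because it is the infimum of the continuous functions $\Lambda_n/n$. It is lower semicontinuous because the rule of Lemma 4.6 can be iterated and remains admissible for nearby intervals.

The exponent is negative for $I_0$. So if $\Lambda\ge0$ for $[m,L]$, then for each small $\epsilon>0$ some subinterval with $I_0$ in its interior has exponent $-\epsilon$. The case already proved gives $\liminf T_d/\log d\ge1/(2\epsilon)$. ∎

## 5. Application to underdamped Langevin dynamics

**Proposition 5.1.** *There is $h_0(L)>0$ such that RM and RU satisfy the hypotheses of Theorem 4.4 for all $h\le h_0(L)$ and all $m\in(0,L)$. For RM, two sites with different visible parts are distinguishable whenever the most recent visible variable of each lies in $(0,1)$.*

### 5.1 Arbitrary friction

Define
$$r(m,L)=\begin{cases}\sqrt{1-m}-1,&L+3m\le4,\\[4pt] \dfrac{L-m}{2\sqrt{2(L+m)-4}}-1,&L+3m\ge4.\end{cases}$$
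These expressions occur as contraction rates of the diffusion in [7]. One has $r<0$ exactly when $\sqrt L-\sqrt m<2$, which is the contractivity condition of [13].

**Theorem 5.2.** *For fixed $m<L$, both RM and RU have $\Lambda=h\,r(m,L)+O(h^2)$ as $h\to0$.*

Restore the parameter $c$. The minimum of $r(cm,cL)$ is $-2/(\kappa+1)$, attained at $c=4/(L+m)$. Thus, for every $c>0$,
$$\liminf_{h\to0}\ \lim_{d\to\infty}\frac{hT_d}{\log d}\ge\frac{\kappa+1}4,$$
with equality at that value of $c$. The optimal parameter and rate of [15, Section 7.2] are therefore optimal for mixing, whatever the coupling or method of proof.

If $\sqrt{cL}-\sqrt{cm}>2$, then $T_d/\log d\to\infty$ for every sufficiently small $h$. For $\kappa>9$ this includes $c=1/m$, the choice that accelerates convergence on Gaussian targets.

### 5.2 The effect of the second gradient evaluation

**Theorem 5.3.** *Let $L=1$ and $m=1/\kappa$. As $\varepsilon=h+\sqrt m\to0$, the scheme (3.2) has*
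$$\Lambda=-\frac h2\Big(m-\frac{\theta h^4}{270}\Big)+O\big(h\varepsilon(m+\theta h^4)\big).$$

For RU, the limit of $T_d/\log d$ is therefore $(1+O(\varepsilon))\kappa/h$. For RM, it becomes infinite at $\kappa h^4=270+o(1)$. The best small step size for RM satisfies $\kappa h^4\sim54$, and the limit is then asymptotic to $\frac54\,54^{-1/4}\kappa^{5/4}$.

Above the threshold, much more is true than Theorem 4.4 asserts.

**Theorem 5.4.** *For each $\vartheta>270$ there are $h_0,a_0>0$ with the following property. For RM with $L=1$, $h\le h_0$ and $\kappa h^4\ge\vartheta$,*
$$T_d\ge d^{a_0/h^4}\quad\text{for all sufficiently large }d.$$

**Remark 5.5.** At fixed relative accuracy, the step size in [17] is of order $\kappa^{-1/6}$. It therefore exceeds the threshold when $\kappa$ is large. This is consistent with the error bound in [17], whose tolerance is proportional to $\sqrt d$.

**Remark 5.6.** For RM and RU, (1.2) also holds in total variation. Given $\alpha_n\in(0,1)$, the three noise terms in (3.2) have a nondegenerate Gaussian law. Shifting them by vectors of norm $O(\|\xi-\xi'\|)$ makes the steps from $\xi$ and $\xi'$ coincide. So the one-step total variation distance tends to zero with $\|\xi-\xi'\|$, uniformly in $d$ and $f$.

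## 6. Proofs

### 6.1 Proof of Proposition 4.5

*First step.* By compactness, there are finitely many pairs $(g_l,\nu_l)$, $l\le J$, such that the continuous map
$$S(\omega)=\big(\mathbb E\cos(\nu_lY_{g_l}(\omega))\big)_{l\le J}$$
has disjoint images on the sets $\Sigma_j$. Choose $\rho>0$ and a smooth partition of unity $(\chi_j)$ on $\mathbb R^J$ with $\chi_j=1$ within distance $3\rho$ of $S(\Sigma_j)$.

Split the last $d-k$ coordinates $z$ into $J$ groups of nearly equal size. Let $\widehat S_l(z)$ be the average of $\cos(\nu_lz_b)$ over group $l$. Put $\psi(w)=\psi_0(\epsilon'\log(\|w\|/R))$, where $\psi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Define
$$G_j(w)=\tfrac12\psi(w)\,w^T(\mathsf H_j-\mathsf H_1)w,$$
$$f(w,z)=\tfrac12w^T\mathsf H_1w+\sum_j\chi_j(\widehat S(z))G_j(w)+\sum_l\sum_{b\in\text{group }l}g_l(z_b).$$

*Second step.* Let $\widetilde H=\mathsf H_1+\psi\sum_j\chi_j(\mathsf H_j-\mathsf H_1)$. Then
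$$\nabla_wf=\widetilde Hw+O(\epsilon')\|w\|,\qquad\nabla_w^2f=\widetilde H+O(\epsilon'),$$
and both errors vanish for $\|w\|\le R$. Fix $\epsilon'$ so small that (a) holds and the spectrum of $\nabla_w^2f$ stays in a compact subset of $(m,L)$.

With $\epsilon'$ fixed, $\|\nabla^iG_j\|\le KR^{2-i}$ for $0\le i\le3$. The gradient of $\chi_j\circ\widehat S$ has norm $O(d^{-1/2})$, and its second and third derivatives have operator norm $O(d^{-1})$.

Hence the mixed block of $\nabla^2f$ is $O(\delta)$, and the $z$ block is $\operatorname{diag}(g_l'')+O(\delta^2)$. Also $\|\nabla^3f\|\le\frac12+O(\delta^2)+o(1)$. Since $f$ is even, it has the required regularity and belongs to $\mathcal S_d(m,L)$ when $\delta$ is small.

*Third step.* The terms containing $G_j$ exert a force of norm at most $K\delta^2\sqrt d$ on $z$. Compare the $z$ coordinates with the product chain obtained by omitting this force. By Assumption 4.1, their stage values differ by at most $K\delta^2\sqrt d$ at all times. The values of $\widehat S$ thus differ by at most $K\delta^2\le\rho$.

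Given the $\alpha_n$, the coordinates of the product chain are independent. For $n\ge n_0$, the conditional mean of $\widehat S$ at stage $i$ is within $\rho$ of $S(\omega_n^i)$. By Hoeffding's inequality, $\widehat S$ is within $\rho$ of that mean except with probability $Ke^{-ad}$. A union bound proves (b). ∎

### 6.2 Proof of Lemma 4.6

We use irreducibility as in Furstenberg's theory of random matrix products [8].

Let $\Gamma$ be the product of $k$ step matrices, with $k$ as in Assumption 4.2. Draw their Hessians independently from normalized Lebesgue measure on $\{mI\preceq H\preceq LI\}$. For unit vectors $\xi$ and $\ell$, we have $\ell^T\Gamma\xi\ne0$ almost surely.

Given $\epsilon'>0$, apply Dini's theorem to $\mathbb E(1-|\ell^T\Gamma\xi|/(2\delta))^+$ as $\delta\downarrow0$. It gives $\delta\in(0,1)$ such that
$$\mathbb P(|\ell^T\Gamma\xi|<\delta)\le\epsilon'\quad\text{for all unit }\xi,\ell.$$

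Follow these $k$ steps by $n$ steps of the maximizing rule in Lemma 3.2, regarded as a function of the new variables $\alpha$ only. Its product $\Phi$ is independent of $\Gamma$ and satisfies $\mathbb E\log\|\Phi\|\ge\Lambda_n\ge n\Lambda$.

If $\ell$ is a leading right singular vector of $\Phi$, then $\|\Phi\Gamma\xi\|\ge\|\Phi\|\,|\ell^T\Gamma\xi|$. We also always have $\log\|\Phi\Gamma\xi\|\ge\log\|\Phi\|-K(n+k)$. Therefore, for every unit $\xi$,
$$\mathbb E\log\|\Phi\Gamma\xi\|\ge n\Lambda+\log\delta-K\epsilon'(n+k).$$
Choose $\epsilon'$ small and then $n$ large.

It remains to remove the auxiliary randomness. Generate the random Hessians from one uniform variable $U$, and prepend a step with all Hessians equal to $mI$. The expected gain, given $U$ and the variable $\alpha_0$ of that step, is continuous in $\alpha_0$, uniformly in $U$ and $\xi$. Replacing $U$ by the fractional part of $J\alpha_0$ thus changes the expected gain by $o(1)$ as $J\to\infty$.

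Finally, round all Hessians to a fine finite net of matrices with spectra in $(m,L)$. By uniform continuity, the resulting loss is arbitrarily small. ∎

### 6.3 Proof of Proposition 5.1

*First step: stability.* Since $M=I+O(h)$, the standing bounds on $M$ hold. Let $d=1$ and $0<\mu\le L$, and allow complex $H^i$ with $|H^i-\mu|\le a\mu$. For $\mu\le1$, (3.2) gives
$$\|M\xi\|^2=\|\xi\|^2-h\big(\mu|q|^2+(4-\mu)|p|^2\big)+O(h^2+ah)\big(\mu|q|^2+|p|^2\big).$$
For $1\le\mu\le L$, we have $M=I+hA_\mu+O(h^2+ah)$, where
$$A_\mu=\begin{pmatrix}-\mu/2&\mu/2\\-\mu/2&\mu/2-2\end{pmatrix}$$
has eigenvalues $-1\pm\sqrt{1-\mu}$. In this range we use the norm given by the Lyapunov equation for $A_\mu$.

For small $a$ and $h$, Assumption 4.1 follows. Moreover, any product of $j$ such step matrices has norm at most $Ke^{-a\mu hj}$.

*Second step: irreducibility.* Take $k=3$ and $t_j=(j+\alpha_j)h$ for $j=0,1,2$. In the polynomial of Assumption 4.2, the term of total degree one in $H_j^2$ is
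$$-\tfrac h2\big\langle\ell_q+e^{-2(3h-t_j)}\ell_p,\ H_j^2(q-e^{-2t_j}p)\big\rangle.$$
The times $t_j$ are almost surely distinct, so each of the two vectors vanishes for at most one $j$. At least one of the three terms is therefore nonzero.

*Third step: linear response.* From now on $h$ is fixed, and constants may depend on it. Fix a site and consider the solution from the infinite past for the potential $\mu z^2/2$. Let $Y$ be its value at the site, and let $Y_\tau$ be its value at an earlier gradient evaluation $\tau$, made $j_\tau\ge0$ steps before.

Let $-b_\tau$ be the change in $Y$ caused by adding $1$ to the gradient at $\tau$. By the first step, $|b_\tau|\le Ke^{-a\mu j_\tau}$. Put $Q_\tau^\pm=\mathbb E(Y\pm Y_\tau)^2$.

We use oscillatory perturbations of a Gaussian, as in [4, 6]. For $\mu$ near $\lambda$ and small $\epsilon$, the function $g(z)=\mu z^2/2-\epsilon\cos(\nu z)/\nu$ is a probe. The perturbation changes every stage value by $O(\epsilon)$ surely, so
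$$Y_g=Y-\epsilon\sum_\tau b_\tau\sin(\nu Y_\tau)+O(\epsilon^2).$$
Since $Y$ and $Y_\tau$ are centred and jointly Gaussian,
$$\frac d{d\epsilon}\mathbb E\cos(\nu Y_g)\Big|_{\epsilon=0}=\frac\nu2Z(\mu,\nu),\qquad Z(\mu,\nu)=\sum_\tau b_\tau\big(e^{-\nu^2Q_\tau^-/2}-e^{-\nu^2Q_\tau^+/2}\big).$$

Each $b_\tau$ is a polynomial in $\mu$, and each $Q_\tau^\pm$ is a series of squares of polynomials. By the first step, on a complex neighbourhood of any $\mu\in(0,L)$ these series converge uniformly and are bounded uniformly in $\tau$. The series for $Z$ then converges uniformly there too. Hence $Z$ is analytic in $\mu$, and indistinguishable sites have the same $Z(\mu,\nu)$ for all $\mu\in(0,L)$.

*Fourth step: the limit $\mu\to0$.* We have $\mathbb E\|\xi_n\|^2\le K/\mu$, so all forces tend to zero in $L^2$. The scheme is exact in the absence of force. If $\ell_\tau h$ is the time from evaluation $\tau$ to the site, it follows that $Q_\tau^-\to2\mathcal G(\ell_\tau h)$, the variance of a free displacement with stationary velocity.

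The response $b_\tau$ tends to $h\mathcal F(\ell_\tau h)$ for second stages of earlier steps, and to $0$ for first stages of earlier steps. When the site is a second stage of RM, the first stage of the current step has $b_\tau=\mathcal G(\alpha_0h)$.

To pass to the limit in the sum, consider the covariance of $Y$ with $W_{-i}(h)$ for $i\ge1$. Without force it is at least $2\mathcal G(h)$, and the force changes it by $O(\mu i)$. These increments are independent of $Y_\tau$ when $i<j_\tau$. Thus, for small $\mu$,
$$Q_\tau^\pm\ge a\min(j_\tau-1,1/\mu),\qquad\mathbb EY^2\ge a/\mu.$$
The second bound gives $Q_\tau^+\to\infty$. The terms of $Z$ with $j_\tau>1/\mu$ total $O(\mu^{-1}e^{-a\nu^2/\mu})$, and the others are dominated by a geometric series. Hence
$$Z(0^+,\nu)=\sum_\tau b_\tau(0)\,e^{-\nu^2\mathcal G(\ell_\tau h)}.$$

*Fifth step: reading the site.* By uniqueness of Laplace transforms, $Z(0^+,\cdot)$ determines the measure $\sum_\tau b_\tau(0)\delta_{\ell_\tau}$. Divide this measure by $h\mathcal F(\ell h)$ on $\ell>0$.

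For a first stage of RM, the result has unit masses at $j-\alpha_{-j}$, $j\ge1$. For a second stage, it has unit masses at $j+\alpha_0-\alpha_{-j}$, and an additional mass $\mathcal G(\alpha_0h)/(h\mathcal F(\alpha_0h))\in(0,1)$ at $\alpha_0$.

The fractional mass identifies the stage and, when present, $\alpha_0$. The remaining atoms, listed in increasing order with multiplicity, give all the $\alpha_{-j}$. For RU there is no fractional mass, and the atoms give $\alpha_{-j}-\alpha_0$. This suffices because $\inf_j\alpha_{-j}=0$ almost surely. ∎

### 6.4 Proof of Theorem 5.2

Up to $O(h^2)$, one step of (3.3) is an Euler step for
$$\dot x=-x+\bar x,\qquad\dot{\bar x}=-\bar x+(I-H^2)x,\qquad\text{where }\bar x=x+v.\tag{6.1}$$
For this system, the norm $(\beta^2\|x\|^2+\|\bar x\|^2)^{1/2}$ grows at rate at most
$$-1+\frac{\max(|1+\beta^2-m|,\,|1+\beta^2-L|)}{2\beta}.$$
Take $\beta^2=1-m$ if $L+3m\le4$, and $\beta^2=(L+m)/2-1$ otherwise. This gives $\Lambda\le hr+O(h^2)$.

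For the lower bound we use complex gains, as in the circle criterion of control theory. Identify $\mathbb R^2$ with $\mathbb C$. By (2.1), the choice $u^i=\eta y^i$ is admissible for any $\eta$ in the disc with diameter $[m,L]$.

In the first case, take $\eta=m$. In the second, take $\eta=1-(X+\mathrm iY)^2$ with $X=1+r$ and $X^2+Y^2=\beta^2$. Such a $Y$ exists because $L+3m\ge4$. Moreover $|\eta-(L+m)/2|=2X\beta=(L-m)/2$, so $\eta$ lies in the disc.

In both cases $M=I+hA_\eta+O(h^2)$, and the eigenvalues of $A_\eta$ have distinct real parts, the larger being $r$. In eigencoordinates the cone $|\xi^{(2)}|\le|\xi^{(1)}|$ is invariant for small $h$. In that cone, each step multiplies $|\xi^{(1)}|$ by $1+hr+O(h^2)$. ∎

### 6.5 Proof of Theorem 5.3

Put $\bar m=m+\theta h^4$, so that $\bar m\le\varepsilon^2$. A prime denotes the value after one step of (3.3).

*Upper bound.* Write $x=q-p$, $u=u^2$, $y=y^2$ and $\mathcal N=\|u\|^2+\|p\|^2+\bar m\|x\|^2$. From (3.2),
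$$h^{-1}(\|\xi'\|^2-\|\xi\|^2)=-\langle u,x+2p\rangle-4\|p\|^2+O(h)\mathcal N.$$

By (2.1), $u^1=x/2+e$ with $\|e\|\le\|x\|/2$. The vector $e$ is chosen before $\alpha$ is drawn. With $\mathcal G=\mathcal G(\alpha h)$,
$$y=(1-\theta\mathcal G/2)x-\theta\mathcal Ge+O(h)p,\qquad(1+m)\langle u,y\rangle\ge\|u\|^2+m\|y\|^2.$$
Solving the first relation for $x$ and using $\langle u,y\rangle\ge0$, we obtain
$$h^{-1}(\|\xi'\|^2-\|\xi\|^2)\le-m\|x\|^2-\|u\|^2-\big\langle u,\tfrac12\theta\alpha^2h^2e+2p\big\rangle-4\|p\|^2+K\varepsilon\mathcal N.$$

Maximize over $u$ and average over $\alpha$. The result is at most
$$\Big(\frac{\theta h^4}{320}-m\Big)\|x\|^2+\frac{\theta h^2}{12}\|x\|\|p\|-3\|p\|^2+E,$$
where $E=K\varepsilon(\|p\|^2+\bar m\|x\|^2)$. Completing the square, this equals
$$\Big(\frac{\theta h^4}{270}-m\Big)\|x\|^2-3\Big(\|p\|-\frac{\theta h^2}{72}\|x\|\Big)^2+E.$$
Replacing $\|x\|^2$ by $\|\xi\|^2$ in the first term only changes the constant in $E$. The last two terms together are at most $K\varepsilon\bar m\|\xi\|^2$. Jensen's inequality gives the upper bound on $\Lambda$.

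*Lower bound.* Use complex gains $u^i=\eta_iy^i$ on the circle with diameter $[m,1]$:
$$\eta_1=\frac{1+m}2+\mathrm i\,\frac{1-m}2,\qquad\eta_2=m+b^2(1+O(\varepsilon))+\mathrm ib,\qquad b=-\theta h^2\,\frac{9\alpha^2+1}{72}.$$
Start from $p=0$ and let $z=p/q$. By induction, $z=O(m+\theta h^2)$ and
$$z'=(1-2h)z-\tfrac h2\eta_2+O\big(h\varepsilon(m+\theta h^2)\big).$$
So for large $n$,
$$\mathbb E\operatorname{Im}z_n=-\tfrac14\mathbb Eb+O\big(\varepsilon(m+\theta h^2)\big).$$

Since $u^2/q=\eta_2\big(1-e^{-2\alpha h}z-\theta\mathcal G\eta_1(1-z)\big)$, we have
$$\log|q'/q|=-\tfrac h2\big(m+b^2+b\operatorname{Im}z+\tfrac14\alpha^2h^2b\big)+O(h\varepsilon\bar m).$$
The variables $z_n$ and $\alpha_n$ are independent, and
$$\mathbb Eb^2-\tfrac14(\mathbb Eb)^2+\tfrac14h^2\,\mathbb E(\alpha^2b)=\theta h^4\Big(\frac{29}{6480}-\frac1{1296}-\frac1{135}\Big)=-\frac{\theta h^4}{270}.$$
Summing over the steps proves the lower bound. ∎

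### 6.6 Proof of Theorem 5.4

The strategy of Section 6.5 rotates the state. We now alternate the direction of rotation slowly, so that the state grows while one of its coordinates keeps its sign.

The classes $\mathcal S_d(m,1)$ are nested, so we may take $m=h^4/\vartheta$. Fix $\mu\in(1/\vartheta,1/270)$. We apply Proposition 4.5 with $k=2$ and $\epsilon=h^7$.

*First step: a periodic schedule.* Let $\iota>0$ be small, and put $\beta=1-\iota$ and $\varsigma=1/2-2\iota$. For a smooth periodic function $X$, let $U=-(\ddot X+2\dot X)/\beta$ and let $e(t)\in\{\pm1\}$ be a sign of $U(t)$. Define
$$U_*(t,\alpha)=U+\tfrac14e\varsigma\big(\alpha^2-\tfrac13\big),\qquad\Theta(t,\alpha)=X+\tfrac12e\varsigma\alpha^2-U_*.$$
Then
$$\int_0^1\Theta U_*\,d\alpha=XU-U^2+\frac{\varsigma|U|}6+\frac{\varsigma^2}{180}.\tag{6.2}$$

The period average of $\beta XU$ equals that of $\dot X^2$. Take for $X$ a smoothed triangular wave of slope $\pm1/36$ and long period, and let $\iota$ be small. The average of (6.2) can then be made arbitrarily close to
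$$\frac1{1296}-\frac1{324}+\frac1{216}+\frac1{720}=\frac1{270}.$$
Fix $X$ and $\iota$ so that $\beta$ times this average exceeds $\mu$.

*Second step: the Hessians.* Let $\rho\in(0,1)$ be a constant to be chosen. Divide $[0,1]$ into $\lceil1/(\rho h)\rceil$ equal cells, and let $J_1=\lceil1/(\rho^2h)\rceil$. Let $j_n$ be the least $j\ge0$ for which $\alpha_{n-1-j}$ lies in the first cell, capped at $J_1$. Put $\phi_n=hj_n$.

At the two stages of step $n$, prescribe the Hessians of the quadratic forms
$$\tfrac12\big(\tfrac12-\iota\big)w_1^2+\tfrac12\big(\tfrac12+\iota\big)w_2^2-e\varsigma w_1w_2\qquad\text{and}\qquad\tfrac12\mu h^4w_1^2+\tfrac12\beta(w_2-h^2\Theta w_1)^2,$$
respectively. Here $t=\phi_n$, and $\alpha_n$ is rounded to the midpoint of its cell.

The first matrix has spectrum in $[\iota,1-\iota]$. The second has determinant $\mu h^4\beta$ and trace $\beta+O(h^4)$. Both spectra therefore lie in $(m,1)$ for small $h$.

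Remove open *gaps* of total length $\eta$ around all cell endpoints. Group the sites according to the stage and the shrunken cells containing the visible variables among $\alpha_0,\dots,\alpha_{-J_1}$. These finitely many sets are compact, and they are distinguishable by Proposition 5.1. Let $f$ be the potential from Proposition 4.5.

Start at $x=(R/10,0,\dots,0)$ and $v=0$. Write $(q,p)$ and $(\hat q,\hat p)$ for the states of the first and second coordinates. We follow the chain up to time $n_*=\lceil d^{a_0/h^4}\rceil$, and stop if $q<\sqrt R$.

With probability $1-o(1)$, conclusion (b) of Proposition 4.5 holds and all noise terms in the first two coordinates are at most $\log d$. We work on this event. Before the stopping time, the noise and the error in (a) are then $O(h^7q)$.

*Third step: an invariant cone.* Let $x_\pm=x_1\pm x_2$, and define $\bar x_\pm$ similarly from $\bar x=x+v$. These four numbers sum to $4q$. In the coordinates $x_\pm$, every entry of $I-\widetilde H$ is at least $\iota$, because this holds for each prescribed matrix. Consider the cone
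$$q>0,\qquad x_++x_-\ge q/2,\qquad\bar x_\pm\ge\iota q/8,\qquad x_\pm\ge\iota q/32.$$
It contains the initial state. Within it, (6.1) gives $|\dot q|\le2q$ and
$$\dot x_++\dot x_-=4q-2(x_++x_-),\qquad\dot{\bar x}_\pm\ge-\bar x_\pm+\iota q/2,\qquad\dot x_\pm\ge-x_\pm+\iota q/8.$$
So the slack $\Gamma$ in each of the five weak inequalities satisfies $\dot\Gamma\ge-2\Gamma+\iota q/32$. For the numerical step,
$$\Gamma'\ge(1-2h)\Gamma+(\iota h/32-Kh^2)q\ge0.$$
The cone is thus invariant, whether or not the prescribed Hessians are used. In it, $x_1\ge q/4$, and each step changes $\log q$ by at most $1$.

*Fourth step: growth.* A step that uses the prescribed Hessians has $q'=q(1+O(h^3))$ and
$$\|(p',\hat q',\hat p')\|\le(1-ah)\|(p,\hat q,\hat p)\|+Kh^3q.$$
After some number $J_2(h)$ of consecutive such steps, $\|(p,\hat q,\hat p)\|\le Kh^2q$. Call step $n$ *clean* if the prescriptions are followed in steps $n-J_1-J_2,\dots,n$.

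Put $Z=(\hat q,\hat p)/(h^2q)$ and $\widetilde U=Z_1-Z_2-X+U_*$. During a clean step and the preceding $J_1$ steps, the second-stage gradient is
$$u^2=q\,\Big(h^4\big(\mu-\beta\Theta\widetilde U+O(h)\big),\ \ h^2\big(\beta\widetilde U+O(h)\big)\Big).$$
Consequently
$$Z_1'=Z_1-\tfrac h2\beta\widetilde U+O(h^2),\qquad Z_2'=(1-2h)Z_2-\tfrac h2\beta\widetilde U+O(h^2),$$
$$\log(q'/q)=\tfrac12h^5\big(\beta\Theta\widetilde U-\mu+O(h)\big).$$

The reference vector $(X+\dot X/2,\dot X/2)$ satisfies the first two relations with $U$ in place of $\widetilde U$. Subtract, and solve the resulting stable linear recursion. For $j_n<J_1$ this gives
$$|\widetilde U-U_*|\le K\big(e^{-a\phi_n}+h+\|N_n\|\big),\qquad N_n=h\sum_{i=1}^{j_n}(I+hA_\beta)^{i-1}\binom11(U_*-U)_{n-i}.$$
Set $N_n=0$ when $j_n=J_1$. The vector $N_n$ is bounded. Given $j_n<J_1$, the factors $U_*-U$ in the sum are independent with mean $O(h)$, so $\mathbb E\|N_n\|=O(\sqrt h)$.

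Every clean step therefore satisfies $\log(q_{n+1}/q_n)\ge\frac12h^5G_n$, where
$$G_n=\beta\,(\Theta U_*)(\phi_n,\alpha_n)-\mu-K\big(e^{-a\phi_n}+h+\|N_n\|+\mathbf 1_{\{j_n=J_1\}}\big).$$
The constants here do not depend on $\rho$, $h$ or $\eta$. The sequence $(G_n)$ is bounded and stationary, and $G_n$ depends only on $\alpha_{n-J_1},\dots,\alpha_n$.

As $h\to0$, $\phi_n$ converges in law to an exponential variable of rate $\rho$, capped at $\rho^{-2}$. As $\rho\to0$, the mean of the continuous periodic function (6.2) under this law tends to its period average. We may therefore fix $\rho$ so that $\mathbb EG_n\ge a_1>0$ for all small $h$.

*Fifth step: escape is unlikely.* Suppose that $q$ first falls below $\sqrt R$ at time $n$. Let $j<n$ be the last time with $q_j\ge R/10$. Strictly between these times, the first two coordinates of every stage have norm at most $R$.

Let $E_{j,n}$ count the variables $\alpha_j,\dots,\alpha_{n-1}$ that lie in gaps, and put $J_3=2J_1+J_2+1$. At most $n_0+J_3(1+E_{j,n})$ of the steps $j,\dots,n-1$ fail to be clean. Hence, for large $d$,
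$$Y_{j,n}:=-\tfrac12h^5\sum_{i=j}^{n-1}G_i+2J_3E_{j,n}\ge\tfrac13\log R.\tag{6.3}$$

Now fix $j<n$. Split the sum into residue classes modulo $J_1+1$, within which the terms are independent. Hölder's inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big(-t\sum_{i=j}^{n-1}G_i\Big)\le\exp\big((-a_1t+KJ_1t^2)(n-j)\big).$$
Take $t=a_1/(2KJ_1)$, which is of order $h$, and let $b=t/h^5$. Choose $\eta$ so small that $\eta e^{4bJ_3}\le a_1t/4$. The Cauchy–Schwarz inequality yields
$$\mathbb Ee^{bY_{j,n}}\le e^{-a_1t(n-j)/8}.$$

By Markov's inequality and a union bound, (6.3) holds for some $j<n\le n_*$ with probability at most $K(h)\,n_*R^{-b/3}$. Since $b\asymp h^{-4}$ and $R=\delta\sqrt d$, this tends to zero if $a_0$ is small enough.

Thus $x_1\ge\sqrt R/4$ at time $n_*$ with probability $1-o(1)$. The potential is even, so the chain started from the opposite state has $x_1\le-\sqrt R/4$ with the same probability. Hence $T_d>n_*$. ∎
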